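\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{When Does a Creator Economy Settle?\\
Optimal Traffic Allocation under Follower Churn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If followers never leave, a revenue-maximizing platform steers each creator to a fixed follower base. We ask whether a long-run market structure exists at all once followers churn. We use a deterministic model with Bass growth, advertising and subscription revenue, and creator-specific churn rates. Our three results hold for every discount rate. First, if no creator has an accelerating stage of growth, every optimal trajectory converges to one explicit steady state. Second, this condition is sharp. Any accelerating creator can be placed in a two-creator market, with a suitable rival, fee and traffic volume, in which every optimal policy builds her up and lets her collapse infinitely often. Third, and this is the main result, such cycles disappear in large markets with bounded parameters, for any strength of word of mouth. As the number of creators tends to infinity, the average number of declines of a given size is bounded by a constant that does not depend on the horizon. The reason is an exact law that needs no concavity: in the period-by-period Lagrangian relaxation of any market, the price of traffic never falls after it has risen.
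\end{abstract}

\section{Introduction}

A content platform decides which creators its viewers see. Each impression earns advertising revenue at once, and it may also produce a follower who pays later. \citet{wang2026} formulate this trade-off as an optimal control problem and solve it. Their platform admits creators one after another and moves each of them toward a ceiling. A creator whose growth is still accelerating may receive all the traffic for a while, a phase they call a conditional reversal. In the end the market comes to rest, and its final state tells us whether a creator middle class exists.

In that model a follower stays forever. Traffic is therefore a one-time investment, and a neglected creator loses nothing. If followers churn, every audience needs a permanent stream of traffic, and launching one creator erodes all the others. The platform then faces a nonconvex discounted control problem with one moving state per creator. Problems of this kind need not have convergent solutions. Before asking what the long-run market looks like, one has to ask whether there is one. We study three questions.

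\textbf{Research Question 1:} Can the optimal policy keep the market in motion forever? It can. Take any creator with an accelerating stage and any discount rate. We construct a two-creator market in which every optimal policy, from every initial state, builds her audience and then lets almost all of it go, infinitely often (Theorem~\ref{thm:cycle}). The market has no shocks and no changes in taste.

\textbf{Research Question 2:} Which growth curves rule this out? Exactly those with no accelerating stage. If all creators have such curves, then every optimal trajectory converges to the same steady state, for any number of creators, any churn rates and any discount rate (Theorem~\ref{thm:concave}).

\textbf{Research Question 3:} What happens with many creators and strong word of mouth? This is the case of practical interest, and the standard tools do not cover it. We prove that the price of traffic, defined by relaxing the traffic constraint period by period, is always U-shaped in time (Theorem~\ref{thm:U}). We deduce that large markets with bounded parameters settle (Theorem~\ref{thm:large}). In the limit of many creators, the average number of declines of any given size is bounded uniformly in the horizon. Apart from a bounded amount of time on average, a creator either has almost no audience or is essentially past the peak of her marginal value, with that value close to the common price.

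The U-shape rests on an observation about a single creator who buys traffic at posted prices. Word of mouth makes her purchases at different dates complementary, so her demand is badly behaved in general. Nevertheless, if she buys at the last peak of the price, she must buy at a strictly higher rate throughout the trough that follows. The supply of traffic is constant, so it cannot match demand at both dates. Hence there is no peak.

Section~\ref{sec:lit} discusses related work and Section~\ref{sec:model} states the model. Sections~\ref{sec:two} and~\ref{sec:many} treat two creators and multiple creators. Section~\ref{sec:concl} concludes. All proofs follow the references.

\section{Literature Review}\label{sec:lit}

The closest paper is \citet{wang2026}. We keep their revenue function and their version of the growth model of \citet{bass1969}, and we add churn. \citet{lin2024} study promotion under Bass-type diffusion with the aim of maximizing total adoptions. Advertising a single product with decaying sales is a classical subject \citep{sethi1973,sethi1979}. With one state variable, optimal paths are monotone under mild conditions \citep{hartl1987}, although their limits may depend on the initial state \citep{skiba1978}. Models that add a second state for adaptation or filtering can make pulsing profitable \citep{luhmer1988,feinberg1992}. In Theorem~\ref{thm:cycle}, each creator has one state, and the cycle comes from the shared traffic constraint.

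Without churn the problem is a deterministic bandit in the sense of \citet{gittins1979}. With churn it is a restless bandit \citep{whittle1988}; see \citet{ninomora2023} for a review. \citet{weber1990} prove that Whittle's policy is asymptotically optimal when its fluid limit has a globally attracting rest point, and they show that this can fail. \citet{hong2023} design average-reward policies that avoid that assumption. Relaxations with one multiplier per period are known to be asymptotically tight \citep{brown2020}, and Theorem~\ref{thm:large}(a) is a result of that familiar type, proved with the Shapley--Folkman lemma as in \citet{aubin1976}. Our contribution is the shape of the multiplier path and what it implies for exactly optimal discounted policies.

Multisector turnpike theorems typically assume concavity and a discount rate that is small relative to curvature \citep{cass1976,rockafellar1976}. Without the second assumption, even concave problems can have cycles \citep{benhabib1979} or essentially arbitrary dynamics \citep{boldrin1986}. \citet{scheinkman1978} obtains stability from separability of the Hamiltonian, and our proof of Theorem~\ref{thm:concave} is in that spirit. We also use the change of variables behind most rapid approach paths \citep{spence1975}, the costate description of pauses in irreversible investment \citep{arrow1968}, and the second-variation test of \citet{kelley1964}. Theorems~\ref{thm:U} and~\ref{thm:large} assume neither concavity nor patience, and we know of no earlier version of them.

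\section{Model}\label{sec:model}

\subsubsection*{Creators and Dynamics.}
Creator $i\in\{1,\dots,N\}$ has capability $\rho_i>0$, follower capacity $m_i>0$ and churn rate $\mu_i>0$. We label creators so that $\rho_1=\max_i\rho_i$. Her follower base starts in $[0,m_i)$. When she receives traffic at rate $a_i(t)$, it follows
\begin{equation}\label{eq:dyn}
\dot S_i=a_iF_i(S_i)-\mu_iS_i,\qquad
F_i(S)=\Big(p\rho_i+q\frac{S}{m_i}\Big)\Big(1-\frac{S}{m_i}\Big).
\end{equation}
Here $p>0$ is the conversion rate and $q\ge0$ measures word of mouth. The linear model is the case $q=0$. We call creator $i$ \emph{accelerating} if $q>p\rho_i$, that is, if $F_i$ initially increases.

\subsubsection*{Platform's Optimization Problem.}
Let $A>0$ be total traffic, $r>0$ the subscription fee and $\delta>0$ the discount rate. The platform chooses measurable $a_i(t)\ge0$ with $\sum_ia_i(t)=A$ to maximize
\[
\Pi=\int_0^\infty e^{-\delta t}\sum_{i=1}^N\rho_i\big[a_i(t)+rS_i(t)\big]\,\dd t .
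\]
An optimal policy exists (Section~\ref{ec:prelim}). We write $\Pi^*$ for its value.

\subsubsection*{Stock, Maintenance and Marginal Value.}
We measure an audience in units of traffic by the \emph{stock} $x_i=\int_0^{S_i}\dd u/F_i(u)\in[0,\infty)$. Any function of $S_i$ is also a function of $x_i$. A prime on such a function always denotes the derivative with respect to the stock. Equation~\eqref{eq:dyn} becomes
\[
\dot x_i=a_i-d_i(x_i),\qquad d_i=\frac{\mu_iS_i}{F_i(S_i)} .
\]
Thus $d_i$ is the traffic needed to maintain the audience. Put $\kappa_i=d_i'$ and define the \emph{marginal value index}
\[
\Phi_i=\rho_i\Big[1+\frac{rF_i}{\delta+\kappa_i}\Big].
\]
It is the value of one extra unit of traffic to a creator whose audience is being maintained. For $\mu_i=0$ it is the index of \citet{wang2026}.

\begin{lemma}\label{lem:shape}
The function $d_i$ increases strictly from $0$ to $\infty$, and $\Phi_i(x)\to\rho_i$ as $x\to\infty$. There is a stock $\hat x_i\ge0$, continuous in the parameters, such that $\Phi_i'>0$ on $[0,\hat x_i)$ and $\Phi_i'<0$ on $(\hat x_i,\infty)$. Moreover, $\hat x_i>0$ if and only if creator $i$ is accelerating.
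\end{lemma}

Let $\hat S_i$ be the follower base at the peak $\hat x_i$. For $\ell>\rho_i$, let $\bar x_i(\ell)$ be the largest solution of $\Phi_i(x)=\ell$, or $0$ if there is no solution. We measure instability as follows.

\begin{definition}
An \emph{$\eps$-decline} of creator $i$ is an interval $[s,t]$ with $S_i(t)\le S_i(s)-\eps$. We write $n_i^\eps(L)$ for the largest number of non-overlapping $\eps$-declines in $[0,L]$.
\end{definition}

A follower base converges if and only if $n_i^\eps(L)$ is bounded in $L$ for every $\eps>0$.

\section{Optimal Policy: Two Creators}\label{sec:two}

A \emph{steady state} is a vector of stocks with $\sum_id_i(x_i)=A$. Let $x_i^A$ solve $d_i(x_i^A)=A$. This is the stock that creator $i$ approaches if she receives all the traffic.

\begin{theorem}[Perpetual reversal]\label{thm:cycle}
Let $N=2$, and consider the following conditions:
\begin{itemize}
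\item[(i)] $\Phi_1(0)>\Phi_2(x_2^A)$ and $\Phi_2(0)>\Phi_1(x_1^A)$;
\item[(ii)] $(\delta+\kappa_1)\Phi_1'+(\delta+\kappa_2)\Phi_2'>0$ at every steady state with $x_1,x_2>0$ and $\Phi_1=\Phi_2$.
\end{itemize}
\begin{itemize}
\item[(a)] Under (i) and (ii), no optimal trajectory converges. There are $\eps,H>0$ such that, along every optimal trajectory, every interval of length $H$ in $[1,\infty)$ contains an $\eps$-decline of creator~2.
\item[(b)] Let $p,q,\delta,\rho_1,\rho_2,m_2,\mu_2$ be arbitrary subject to $p\rho_2<q\le p\rho_1$. Let $0<\eps<S^\circ<\hat S_2$. There are $r,A,m_1,\mu_1$ such that (i) and (ii) hold and every optimal trajectory, from every initial state, satisfies
\[
\liminf_{t\to\infty}S_2(t)<\eps,\qquad \limsup_{t\to\infty}S_2(t)>S^\circ-\eps .
\]
\end{itemize}
\end{theorem}

In part (b), creator 1 is a star with a large and loyal audience. Creator 2 has increasing returns, so a steady fraction of the traffic is wasted on her. The platform instead uses the star's audience to store traffic. It builds that audience, turns to creator 2 while the audience slowly erodes, and turns back when the star's marginal value has recovered.

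\section{Optimal Policy: Multiple Creators}\label{sec:many}

\subsection{Growth without Acceleration}

One accelerating creator is enough to produce a cycle. Without one, the market always settles.

\begin{theorem}[Global convergence]\label{thm:concave}
Suppose $q\le p\rho_i$ for all $i$. Let $\lambda^*>\rho_1$ be the unique solution of
\[
\sum_{i=1}^Nd_i\big(\bar x_i(\lambda^*)\big)=A .
\]
For every $\delta>0$ and every initial state, every optimal trajectory satisfies $x_i(t)\to\bar x_i(\lambda^*)$ for all $i$. In particular, creator $i$ keeps a positive audience in the long run if and only if
\[
\rho_i\Big(1+\frac{rp\rho_i}{\delta+\mu_i}\Big)>\lambda^* .
\]
\end{theorem}

The capability threshold and the follower ceilings of \citet{wang2026} therefore have counterparts in this regime. The hurdle is no longer $\rho_1$. It is a higher price, set by the maintenance needs of the whole market.

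\subsection{The General Bass Model}

We now drop all restrictions on $q$.

\subsubsection{The Price of Traffic.}
Fix a horizon $T$, divide it into $K$ periods $I_k=[(k-1)h,kh]$, and fix a small $\eta>0$. Suppose each creator can buy traffic at price $\lambda_k$ during period $k$, and none after $T$. A \emph{plan} consists of a finite nonnegative measure $a^k$ on each $I_k$. Atoms are allowed, and they make the stock jump. The plan uses $b_k=\int e^{-\delta t}a^k(\dd t)$ units of discounted traffic in period $k$, and its payoff is
\[
J_i=\int_0^\infty e^{-\delta t}r\rho_iS_i(t)\,\dd t-\sum_k(\lambda_k-\rho_i)b_k .
\]
A \emph{best response} is a plan that maximizes $J_i$, and $W_i(\lambda)$ is its payoff. The supply in period $k$ is $B_k=A\int_{I_k}e^{-\delta t}\dd t$. A \emph{traffic price} is a minimizer of the Lagrangian dual
\[
D(\lambda)=\sum_k\lambda_kB_k+\sum_iW_i(\lambda)
\qquad\text{over }\lambda\in[\rho_1+\eta,\infty)^K .
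\]
The floor $\rho_1+\eta$ keeps demand finite.

\begin{theorem}[U-shaped prices]\label{thm:U}
For every market, every initial state and every $T,K,\eta$, a traffic price exists. Every traffic price satisfies
\[
\lambda_1\ge\dots\ge\lambda_{k^*}\le\dots\le\lambda_K
\]
for some $k^*\in\{1,\dots,K\}$.
\end{theorem}

The market thus has at most two eras: one in which traffic becomes cheaper, followed by one in which it becomes dearer. To state the key step, call a maximal run of periods with equal prices a \emph{block}. Call a block a \emph{peak} if it has a cheaper neighbor on each side.

\begin{lemma}\label{lem:peak}
Let all prices exceed $\rho_i$. Let $P$ be a peak with price $\ell^+$, and let $Q$ be a later block with price $\ell^-$. Suppose prices do not rise from $P$ to $Q$ and are never below $\ell^-$ afterwards. If a best response of creator $i$ buys traffic in the interior of $P$, then $\ell^+\le\max\Phi_i$, and
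\begin{itemize}
\item[(a)] it buys at rate at most $d_i(\bar x_i(\ell^+))$ in the interior of $P$;
\item[(b)] it buys at rate exactly $d_i(\bar x_i(\ell^-))$ throughout the interior of $Q$.
\end{itemize}
\end{lemma}

Part (a) says that nobody is launched at a peak. Part (b) says that nobody who was worth maintaining at the peak is missing at the trough.

A traffic price also gives a feasible policy. One can choose best responses for all but at most $K$ creators so that their usages $b_{ik}$ sum to at most $B_k$ in every period (Section~\ref{ec:large}). The \emph{price policy} gives each of these creators the constant rate $Ab_{ik}/B_k$ in period $k$. It gives all remaining traffic, including everything after $T$, to creator 1.

\subsubsection{Long-Term Follower Base.}
Call a market \emph{$M$-bounded} if $\rho_i,m_i,\mu_i\in[1/M,M]$ for all $i$ and $A\le MN$. The creators need not fall into finitely many types.

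\begin{definition}
Creator $i$ is \emph{$\eps$-settled at price $\ell$} if either $S_i<\eps$, or both $S_i>\hat S_i-\eps$ and $|\Phi_i-\ell|<\eps$.
\end{definition}

\begin{theorem}[Large markets settle]\label{thm:large}
Fix $p,q,r,\delta$ and $M$. For every $\eps>0$ there is a constant $C_\eps$ with the following property. For every $L\ge1$ there are $T\ge L$, $K$, $\eta$ and $N_0$ such that, for every $M$-bounded market with $N\ge N_0$, every initial state and every traffic price:
\begin{itemize}
\item[(a)] The price policy earns at least $\Pi^*-e^{-\delta L}N$.
\item[(b)] Under every optimal policy, $\frac1N\sum_in_i^\eps(L)\le C_\eps$.
\item[(c)] Under every optimal policy, the time in $[0,L]$ during which a creator is not $\eps$-settled at the current traffic price, averaged over creators, is at most $C_\eps$.
\end{itemize}
\end{theorem}

The point is that $C_\eps$ does not depend on $L$. A cycle involving a fixed fraction of the creators would make the count in (b) grow linearly in $L$. Part (c) describes the market that emerges. An accelerating creator spends bounded time, on average, with between $\eps$ and $\hat S_i-\eps$ followers. In this sense word of mouth leaves a gap between the creators with no audience and those whom the platform maintains.

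The theorem can be applied afresh at any date, so it also controls the infinite future.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] For fixed $p,q,r,\delta,M,\eps$, the long-run rate of declines per creator,
\[
\limsup_{t\to\infty}\frac1{Nt}\sum_in_i^\eps(t),
\]
tends to $0$ as $N\to\infty$, uniformly over $M$-bounded markets, initial states and optimal policies.
\item[(b)] Take $n$ copies of each creator in a market satisfying (i) and (ii) of Theorem~\ref{thm:cycle}, with total traffic $nA$. For large $n$, no optimal policy always splits traffic equally among identical creators.
\end{itemize}
\end{corollary}

A small market copes with increasing returns by treating one creator differently at different times. A large market treats identical creators differently at the same time.

\section{Conclusion}\label{sec:concl}

Under churn, the existence of a long-run market structure depends on acceleration and on market size. Without acceleration, every market converges. With acceleration, a small market can cycle forever, but a large market with bounded parameters settles. None of these statements needs a patient platform. Three implications follow.

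\begin{itemize}
\item Repeated rises and falls of a creator need not be a sign of a faulty algorithm. With few creators they can be required for optimality.
\item A large platform can be run almost optimally with one internal price of traffic that changes direction at most once.
\item With word of mouth and churn, merging identical creators into one representative creator can predict cycles that the true optimum does not have.
\end{itemize}

The results have limits. Theorem~\ref{thm:large} does not assert exact convergence for a fixed $N$, and its proof gives no useful estimate of $N_0$. The construction in Theorem~\ref{thm:cycle}(b) uses unequal churn rates. Growth is deterministic, and creators interact only through traffic. It would be interesting to know whether the U-shape survives random growth or overlapping audiences.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
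\begin{center}{\Large\bf Proofs of Statements}\end{center}

We drop the subscript $i$ when only one creator is involved.

\section{Proof of Lemma~\ref{lem:shape}}

Put $\omega=q/(p\rho)$ and $\nu=(p\rho+q)/m$. Solving $S'=F(S)$ gives $S=m(1-e^{-\nu x})/(1+\omega e^{-\nu x})$. Hence
\begin{equation}\label{eq:explicit}
d=\frac{\mu\,[e^{\nu x}-1+\omega(1-e^{-\nu x})]}{\nu(1+\omega)},\quad
\kappa=\frac{\mu(e^{\nu x}+\omega e^{-\nu x})}{1+\omega},\quad
\frac1F=\frac{e^{\nu x}+2\omega+\omega^2e^{-\nu x}}{p\rho(1+\omega)^2}.
\end{equation}
The claim about $d$ follows. The function $r\rho/(\Phi-\rho)=(\delta+\kappa)/F$ is a nonnegative combination of the exponentials $e^{j\nu x}$, $|j|\le2$, with a positive coefficient for $j=2$. So it is strictly convex and tends to infinity. Its minimizer $\hat x$ on $[0,\infty)$ is unique and continuous in the parameters. At $x=0$, the derivatives of $\delta+\kappa$ and of $1/F$ both have the sign of $1-\omega$. Thus $\hat x>0$ exactly when $\omega>1$.\qed

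\section{Preliminaries}\label{ec:prelim}

\paragraph{Compactness.}
By \eqref{eq:explicit}, $d_i(x)\ge cx^2$ for some $c>0$. The mean stock $u=\frac1N\sum_ix_i$ therefore satisfies $\dot u\le A/N-cu^2$. Hence, for every policy and initial state,
\begin{equation}\label{eq:bound}
\sum_ix_i(t)\le CN,\qquad \int_t^{t+1}\sum_id_i(x_i)\,\dd s\le CN\qquad(t\ge1).
\end{equation}
The second bound follows from the first and $\sum_id_i=A-\sum_i\dot x_i$. In an $M$-bounded market, $C$ depends only on $p,q,M$.

The set of policies is weak-$*$ compact. The dynamics are linear in $a$, so the trajectory and $\Pi$ are jointly continuous in the policy and the initial stock. Thus optimal policies exist, and limits of optimal trajectories are optimal. Tails of optimal trajectories are also optimal. By \eqref{eq:bound}, any sequence of shifts $x(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence converging locally uniformly on $\mathbb R$. We call the result a \emph{limit trajectory}. If $x$ is optimal, a limit trajectory is optimal from every date.

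\paragraph{A payoff identity.}
Let a creator receive traffic according to a measure $a$ that has a bounded density or is finite with compact support. Her stock $x(t)=x(0-)+a([0,t])-\int_0^td(x)\,\dd s$ is right-continuous and jumps only upward. Once positive, it stays positive. For a constant $\ell$ define
\[
g_\ell(x)=r\rho S-(\ell-\rho)\big(\delta x+d(x)\big),
\qquad\text{so that}\qquad
g_\ell'=(\delta+\kappa)(\Phi-\ell).
\]
Integration by parts gives
\begin{equation}\label{eq:g}
\int_{[0,\infty)}e^{-\delta t}\big[r\rho S\,\dd t-(\ell-\rho)\,a(\dd t)\big]
=(\ell-\rho)x(0-)+\int_0^\infty e^{-\delta t}g_\ell(x(t))\,\dd t .
\end{equation}
So if two plans differ only in purchases made at price $\ell$, their payoffs differ by the difference in $\int e^{-\delta t}g_\ell(x)\,\dd t$.

\paragraph{The value of traffic.}
Extra traffic at time $t$ changes the stock at time $s>t$ at the marginal rate $\exp(-\int_t^s\kappa)\le1$. By dominated convergence, the derivative of the creator's revenue in a feasible direction $b$ is $\int e^{-\delta t}y(t)\,b(\dd t)$, where
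\[
y(t)=\rho+\int_t^\infty e^{-\int_t^s(\delta+\kappa)}\,r\rho F\,\dd s
=\int_t^\infty(\delta+\kappa)\,e^{-\int_t^s(\delta+\kappa)}\,\Phi(x(s))\,\dd s .
\]
Thus $y$ is a weighted average of future values of $\Phi$. It is continuous, and
\begin{equation}\label{eq:y}
\dot y=(\delta+\kappa)\big(y-\Phi(x)\big).
\end{equation}
At a jump of $x$, this holds for each one-sided derivative. For the platform, optimality requires
\begin{equation}\label{eq:foc}
a_i(t)>0\ \Longrightarrow\ y_i(t)=\max_jy_j(t)\qquad\text{for almost every }t.
\end{equation}

\section{Proof of Theorem~\ref{thm:cycle}}

\subsection{Part (a)}
We first show that no constant trajectory is optimal. On such a trajectory $y_i=\Phi_i(x_i)$. By \eqref{eq:foc} and (i), an optimal one has $x_1,x_2>0$ and $\Phi_1=\Phi_2=:\ell$. In particular, $0<a_i<A$.

Let $\psi(t)=\max\{0,\tau-|t-\tau|\}$ for a small $\tau>0$. Add $\theta\dot\psi$ to $a_1$ and subtract it from $a_2$. To first order in $\theta$, the stocks change by $\theta\xi_i$, where
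\[
\xi_i(t)=\pm\Big[\psi(t)-\kappa_i\int_0^te^{-\kappa_i(t-s)}\psi(s)\,\dd s\Big]=\pm\psi(t)+O(\tau^2).
\]
Total traffic is unchanged, so by \eqref{eq:g} the change in $\Pi$ equals the change in $\int e^{-\delta t}\sum_ig_{i,\ell}(x_i)\,\dd t$. At the steady state $g_{i,\ell}'=0$ and $g_{i,\ell}''=(\delta+\kappa_i)\Phi_i'$. The change is therefore
\[
\frac{\theta^2}{2}\Big[\frac{2\tau^3}{3}\sum_i(\delta+\kappa_i)\Phi_i'+O(\tau^4)\Big]+o(\theta^2).
\]
By (ii), this is positive if we take $\tau$ and then $\theta$ small.

Now suppose (a) fails. Then for each $n$, some optimal trajectory has an interval of length $n$ in $[1,\infty)$ with no $(1/n)$-decline of creator 2. Shift these intervals to start at $0$ and pass to a limit. We obtain an optimal trajectory on which $x_2$ is nondecreasing, and hence convergent. On a limit trajectory of it, $x_2$ is constant. Then $a_2$ and $a_1$ are constant, so $x_1$ converges. One more limit gives an optimal constant trajectory, a contradiction.

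\subsection{Part (b)}
\emph{Construction.} Choose $A$ so that $x_2^A$ corresponds to $S^\circ$. Then $\Phi_2'>0$ on $[0,x_2^A]$. Choose $r$ so large that $\Phi_2(0)>\rho_1$. Put
\[
f(s)=(p\rho_1+qs)(1-s),\qquad \varphi(s)=\rho_1\big(1+rf(s)/\delta\big).
\]
Both functions decrease on $[0,1]$, and $\varphi(1)=\rho_1$. Since $F_2\le q\le p\rho_1$, we have $\varphi(0)>\max\Phi_2$. Pick $s^\circ\in(0,1)$ with $\varphi(s^\circ)<\Phi_2(0)$. Let $\gamma=Af(s^\circ)/s^\circ$, $m_1=n$ and $\mu_1=\gamma/n$. The share $s_1=S_1/m_1$ obeys
\begin{equation}\label{eq:slow}
n\,\dot s_1=a_1f(s_1)-\gamma s_1 ,
\end{equation}
and $x_1^A$ corresponds to $s_1=s^\circ$. As $n\to\infty$, we have $\kappa_1\to0$, $\Phi_1\to\varphi(s_1)$ and $\Phi_1'\to0$, uniformly for $s_1\le s^\circ$. So (i) and (ii) hold for large $n$.

\emph{Reduction to one creator.} Suppose the conclusion fails for infinitely many $n$. For each such $n$, take an offending optimal trajectory. Form a limit trajectory along times at which $s_1$ tends to its upper limit. On it, $s_1\le s^\circ$, $S_2\le S^\circ$, and $s_1$ is maximal at $t=0$. Along a subsequence of $n$, either $S_2\ge\eps$ at all times (Case 1) or $S_2\le S^\circ-\eps$ at all times (Case 2). Along a further subsequence, $s_1(0)\to\bar s$, the allocations converge weakly, and $x_2$ converges locally uniformly to a path $x$.

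Up to a constant, the revenue of creator 1 from any date onward is
\[
\int e^{-\delta t}a_1\,\rho_1\Big[1+\frac{rf(s_1)}{\delta+\mu_1}\Big]\dd t .
\]
By \eqref{eq:slow}, the coefficient of $e^{-\delta t}a_1$ is bounded and tends to $\ell=\varphi(\bar s)$, uniformly over policies on bounded time intervals. Since $a_1=A-a_2$, identity \eqref{eq:g} shows that $x$ maximizes $\int e^{-\delta t}g_{2,\ell}(x)\,\dd t$ over $0\le a_2\le A$, from every date. Let $V$ be the continuous value function of this problem. Then
\[
\frac{\dd}{\dd t}V(x(t))=\delta V(x(t))-g_{2,\ell}(x(t))\ge0 ,
\]
because holding the stock constant is feasible. The inequality is strict when $0<x<x_2^A$. Indeed, $g_{2,\ell}$ increases strictly to the right of $x$ if $\Phi_2(x)\ge\ell$, and to the left otherwise. So it is better to move a little and then hold.

\emph{Contradiction.} The derivative above is integrable and uniformly continuous, so it tends to $0$ as $t\to\pm\infty$. Hence $x(t)$ tends at both ends to $x_2^A$ in Case 1 and to $0$ in Case 2. Then $V(x(t))$ is constant, and so $x$ is constant. The limit of $a_1$ is thus the constant $0$ in Case 1 and $A$ in Case 2.

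By \eqref{eq:slow}, $n(s_1(t)-s_1(0))\to t\,(a_1f(\bar s)-\gamma\bar s)$. The left side is nonpositive for all real $t$, so $a_1f(\bar s)=\gamma\bar s$. In Case 1 this gives $\bar s=0$ and $\ell>\Phi_2(x_2^A)$, so moving down beats holding. In Case 2 it gives $\bar s=s^\circ$ and $\ell<\Phi_2(0)$, so moving up beats holding. Both contradict the optimality of $x$.\qed

\section{Proof of Theorem~\ref{thm:concave}}

Each $\Phi_i$ is strictly decreasing. So $\sum_id_i(\bar x_i(\ell))$ is continuous in $\ell$ and strictly decreasing while positive. It tends to $\infty$ as $\ell\downarrow\rho_1$ and vanishes for large $\ell$. Thus $\lambda^*$ is well defined.

Take an optimal trajectory and $t\ge1$. By \eqref{eq:bound}, $x_i$ is bounded, and $y_i$ stays in a compact subset of $(\rho_i,\Phi_i(0)]$. Both are Lipschitz. Put $\lambda=\max_iy_i$. Almost everywhere on $\{y_i=\lambda\}$ we have $\dot y_i=\dot\lambda$, so \eqref{eq:foc} gives $A\dot\lambda=\sum_ia_i\dot y_i$. Define the bounded function
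\[
\mathcal L=A\lambda+\sum_i\Big[g_{i,y_i}(x_i)+\delta\int_{\Phi_i(0)}^{y_i}\bar x_i(\ell)\,\dd\ell\Big].
\]
By \eqref{eq:y}, the partial derivatives of $g_{i,y_i}(x_i)$ in $x_i$ and $y_i$ are $-\dot y_i$ and $-(\delta x_i+d_i)$. Hence its time derivative is $-\dot y_i(a_i+\delta x_i)$, and
\[
\dot{\mathcal L}=-\delta\sum_i(\delta+\kappa_i)\big(x_i-\bar x_i(y_i)\big)\big(y_i-\Phi_i(x_i)\big).
\]
Each summand is nonnegative and vanishes only when $y_i=\Phi_i(x_i)$. Each is integrable and uniformly continuous in $t$, so it tends to zero.

On any limit trajectory, therefore, $y_i=\Phi_i(x_i)$. By \eqref{eq:y}, $y_i$ is constant, and hence so is $x_i$. Thus $a_i=d_i(x_i)$ and $\sum_id_i(x_i)=A$. If $y_i<\lambda$, then \eqref{eq:foc} gives $a_i=0$, so $x_i=0$ and $\Phi_i(0)<\lambda$. In all cases $x_i=\bar x_i(\lambda)$, which forces $\lambda=\lambda^*$. All limit trajectories are the same, so the trajectory converges. The final claim follows from $\kappa_i(0)=\mu_i$.\qed

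\section{Proof of Lemma~\ref{lem:peak}}

Regard $\lambda$ as a step function on $[0,T]$ that takes the lower adjacent value at each grid point. A best response charges an atom at a grid point to the cheaper period. We may therefore treat it as one measure $a$, with cost $\int e^{-\delta t}(\lambda-\rho)\,a(\dd t)$.

Call the points of the support of $a$ \emph{purchase times}. Adding and removing traffic shows that
\begin{equation}\label{eq:br}
y\le\lambda\text{ on }[0,T],\qquad y=\lambda\text{ at every purchase time}.
\end{equation}
Equality holds $a$-almost everywhere, and it extends to the support because $\lambda$ is lower semicontinuous. A purchase in the interior of $P$ thus gives $\ell^+\le\max\Phi$.

Put $w=y-\Phi(x)$, which has the sign of $\dot y$. While nothing is bought and $x>0$, we have $\dot w=(\delta+\kappa)w+\Phi'(x)d(x)$. The stock is then falling, so Lemma~\ref{lem:shape} gives
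\begin{equation}\label{eq:w}
w\,e^{-\int(\delta+\kappa)}\text{ strictly decreases while }x>\hat x\text{, and strictly increases afterwards.}
\end{equation}

\subsection{Purchases at the Peak}
Let $P=[\alpha,\beta]$, $g=g_{\ell^+}$ and $\bar x=\bar x(\ell^+)$. Both neighbors of $P$ are cheaper, so $y<\ell^+$ near $\alpha$ and $\beta$. Hence the purchase times in $(\alpha,\beta)$ form a compact set. At each of them $y$ has a local maximum, so
\[
\Phi(x(t-))\le\ell^+\le\Phi(x(t)).
\]
Therefore $x(t)\le\bar x$, and $t$ is of one of two kinds:
\begin{itemize}
\item \emph{regular}: $x(t-)=x(t)=\bar x>\hat x$;
\item \emph{low}: $x(t-)\le\underline x$, where $\underline x\le\hat x$ solves $\Phi(\underline x)=\ell^+$.
\end{itemize}
If there is no such $\underline x$, there are no low times. Otherwise $g$ decreases on $[0,\underline x]$ and increases on $[\underline x,\bar x]$.

Suppose the low times have positive $a$-measure. Pick a low time $\tau_0$ with $a([\tau_0,\beta))>0$, and let $x^+\le\bar x$ be the maximum of $x$ on $[\tau_0,\beta)$. We claim there is a low time $\tau\ge\tau_0$ with
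\begin{equation}\label{eq:tau}
a([\tau,\beta))>0,\qquad g(x^+)\le g(x(\tau-)).
\end{equation}
If $x^+\le\underline x$, take $\tau=\tau_0$. Otherwise let $\tau\ge\tau_0$ be the first time at which $x=x^+$. This is a purchase time. It is not regular, since reaching $\bar x$ continuously from below requires purchases at stocks in $(\underline x,\bar x)$, which are of neither kind. So $x$ jumps at $\tau$ from at most $\underline x$ to $x^+$. Consider jumping to $x^+$ at time $\tau-\theta$ instead, and holding that stock until $\tau$. By \eqref{eq:g}, this changes the payoff by
\[
\theta e^{-\delta\tau}\big[g(x^+)-g(x(\tau-))\big]+o(\theta).
\]
Optimality gives \eqref{eq:tau}.

Now cancel all purchases in $[\tau,\beta)$, and buy the resulting positive shortfall of stock at time $\beta$. On $[\tau,\beta)$ the new stock $z$ satisfies $z\le x\le x^+$ and $g(z)\ge g(x(\tau-))\ge g(x^+)$. The shape of $g$ gives
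\[
g(x)\le\max\{g(z),g(x^+)\}=g(z).
\]
By \eqref{eq:g}, the new plan would be at least as good if the price at $\beta$ were $\ell^+$. That price is lower, so the new plan is strictly better, a contradiction.

Thus $a$ is carried in $(\alpha,\beta)$ by regular times, and it has no atoms there. Between regular times $s<t$ we have $x\le\bar x$, so $a([s,t])=\int_s^td(x)\le d(\bar x)(t-s)$. This proves (a).

\subsection{A Pause between Two Purchases}\label{ec:pause}
\emph{Claim.} Let $t_1<t_2$ be purchase times with none in between, and suppose $w(t_1)\le0$. Then $y$ is strictly decreasing on $[t_1,t_2]$.

By \eqref{eq:w}, it suffices to show $w(t_2-)\le0$. Suppose $w(t_2-)>0$. Then $a$ has an atom at $t_2$. For otherwise $y$ would be strictly increasing near $t_2$, and would meet the step function $\lambda$ only finitely often there. This would make $t_2$ an isolated point of the support, and so an atom after all.

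Let $X$ be the solution of $\dot X=-d(X)$ that equals $x$ on $[t_1,t_2)$. For small $\theta<0$, replace $x(t)$ by $X(t+\theta)$ on $[t_1,t_2)$. This is feasible: it adds a purchase at $t_1$ and reduces the atom at $t_2$. Write $\ell_j=\lambda(t_j)=y(t_j)$. Up to a constant, the payoff is the smooth function
\[
G(\theta)=\int_{t_1}^{t_2}e^{-\delta t}r\rho S(X(t+\theta))\,\dd t
-e^{-\delta t_1}(\ell_1-\rho)X(t_1+\theta)+e^{-\delta t_2}(\ell_2-\rho)X(t_2+\theta).
\]
By \eqref{eq:br}, $G_\theta(0)=0$. Integration by parts gives
\[
G_\theta-\delta G=e^{-\delta t_2}g_{\ell_2}(X(t_2+\theta))-e^{-\delta t_1}g_{\ell_1}(X(t_1+\theta)).
\]
Differentiating once more at $\theta=0$, we find
\[
G_{\theta\theta}(0)=\Big[e^{-\delta t}(\delta+\kappa)\,d(x)\,w\Big]_{t=t_1}^{t=t_2-}>0 .
\]
So a small $\theta<0$ improves the plan, a contradiction. The claim follows.

\subsection{The Last Purchase}\label{ec:last}
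Let $V_0(x)$ be the discounted subscription revenue from stock $x$ with no further traffic, and put $v=\rho+V_0'$. Then $\delta V_0=r\rho S-V_0'd$. Apply the chain rule to $e^{-\delta t}V_0(x(t))$. It shows that, for any plan and date $t_0$, the purchases from $t_0$ onward add
\begin{equation}\label{eq:v}
\int_{[t_0,T]}e^{-\delta t}\big(v(x)-\lambda\big)\,a(\dd t)
\end{equation}
to the payoff, compared with buying nothing from $t_0$ onward. At an atom, $v$ is averaged over the jump.

\emph{Claim.} If $t_1$ is the last purchase time and $w(t_1)\le0$, then $\lambda(t_1)=v(x(t_1))=\max v$.

After the last purchase $y=v(x)$, so $\lambda(t_1)=v(x(t_1))$. Along any path without traffic, \eqref{eq:y} reads $-v'd=(\delta+\kappa)w$. If $w(t_1)<0$, then $v'(x(t_1))>0$, and by \eqref{eq:v} a small extra purchase at $t_1$ is profitable. So $w(t_1)=0$.

Consider the full decay path through $x(t_1)$, which visits every positive stock. On it, the function in \eqref{eq:w} vanishes at $t_1$ and tends to $0$ as $t\to\infty$. By \eqref{eq:w}, it is positive before $t_1$ and negative afterwards. Thus $v$ is maximal at $x(t_1)$, as claimed.

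\subsection{Purchases at the Trough}
Suppose some interior point $t$ of $Q$ is not a purchase time. Let $t_1$ be the last purchase time before $t$. It is no earlier than the purchases in the interior of $P$. From $t_1$ to the end of $Q$ we have $y\le\lambda\le\lambda(t_1)=y(t_1)$. Hence $w(t_1)\le0$. There are three cases.

\begin{enumerate}
\item There is a next purchase time $t_2>t$. By Section~\ref{ec:pause}, $y(t_2)<y(t)\le\ell^-\le\lambda(t_2)$. This contradicts \eqref{eq:br}.
\item The time $t_1$ is the last purchase time, and $\lambda(t_1)>\ell^-$. By \eqref{eq:v}, holding the stock $x(t_1)$ until the end of $Q$ is strictly better.
\item The time $t_1$ is the last purchase time, and $\lambda(t_1)=\ell^-$. By Section~\ref{ec:last}, $v\le\ell^-$ everywhere. After $\alpha$, all prices are at least $\ell^-$, and some traffic is bought at $\ell^+>\ell^-$. By \eqref{eq:v}, canceling all purchases after $\alpha$ is strictly better.
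\end{enumerate}

So every interior point of $Q$ is a purchase time. There $y=\ell^-$, and \eqref{eq:y} gives $\Phi(x)=\ell^-$. This equation has at most two roots. Suppose $x$ equals a root $x_0<\bar x(\ell^-)$ at some interior time. Then $x_0>0$, and by right-continuity $x=x_0$ on an interval. But $g_{\ell^-}$ is strictly decreasing on $[0,x_0]$. By \eqref{eq:g}, it is strictly better to pause on that interval and make up the shortfall at its end. Hence $x=\bar x(\ell^-)$ throughout the interior of $Q$, which proves (b).\qed

\section{Proof of Theorem~\ref{thm:U}}

\subsection{Existence and Market Clearing}
Let two plans for the same creator have cumulative purchases $c(t)$ and $\tilde c(t)$, both at most $\bar c$. Their discounted subscription revenues $U$ and $\tilde U$ satisfy
\begin{equation}\label{eq:lip}
|U-\tilde U|\le C'\Big(\int_0^T|c-\tilde c|\,\dd t+|c(T)-\tilde c(T)|\Big).
\end{equation}
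Here $C'$ depends on $T$, $\bar c$ and bounds on the parameters, but not on the initial state. To see this, extend $F$ smoothly from $[0,m]$ to a compactly supported function on $\mathbb R$, and let $\Psi_c$ be its flow. The function $Z(t)=\Psi_{-c(t)}(S(t))$ is absolutely continuous, with $\dot Z=-\mu S\,\partial_S\Psi_{-c}(S)$. The right side is a Lipschitz function of $(Z,c)$ on bounded sets. Gronwall's inequality bounds $|Z-\tilde Z|$ on $[0,T]$ by a multiple of $\int_0^T|c-\tilde c|$. Since $S=\Psi_c(Z)$, and $S$ decays exponentially after $T$, we obtain \eqref{eq:lip}.

Subscription revenue is at most $r\rho m/\delta$. So when prices are bounded away from $\rho$, we may restrict attention to plans of bounded mass. These form a weakly compact set, on which $J$ is continuous by \eqref{eq:lip}. Hence best responses exist.

Locally, $W_i$ is the maximum of a compact family of affine functions of $\lambda$. It is therefore convex and continuous, and $-\partial W_i(\lambda)$ is the convex hull of the usage vectors of the best responses. Since $W_i\ge0$, the function $D$ is coercive and has a minimizer. At any minimizer there are convex combinations $z_i=(z_{ik})_k$ of best-response usage vectors such that
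\begin{equation}\label{eq:clear}
\sum_iz_{ik}\le B_k,\qquad\text{with equality if }\lambda_k>\rho_1+\eta .
\end{equation}

\subsection{Absence of Peaks}
Suppose a traffic price has a peak, and let $P$ be the last one. After $P$, the block prices first decrease and then possibly increase. Let $Q$ be the cheapest block after $P$. Lemma~\ref{lem:peak} applies to $P$ and $Q$.

Let $\pi_i$ be the weight in $z_i$ of the best responses that buy in the interior of $P$. The price on $P$ is above the floor, so \eqref{eq:clear} holds there with equality. Sum \eqref{eq:clear} over the periods of each of the two blocks, and divide by the discounted length of the block. The lemma gives
\[
A\le\sum_i\pi_i\,d_i(\bar x_i(\ell^+)),\qquad
\sum_i\pi_i\,d_i(\bar x_i(\ell^-))\le A .
\]
Some $\pi_i$ is positive. For each such $i$ we have $\ell^-<\ell^+\le\max\Phi_i$, so $\bar x_i(\ell^-)>\bar x_i(\ell^+)$. The two inequalities then contradict each other. A sequence with no peak has the stated form.\qed

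\section{Proof of Theorem~\ref{thm:large}}\label{ec:large}

Below, $C$ denotes constants that depend only on $p,q,r,\delta,M$. Constants $C'$ may also depend on $T$ and $\eta$. We take $\eta,h\le1$.

If $\lambda_k$ is above the floor, someone buys in period $k$, so $\lambda_k\le\max_i\max\Phi_i$ by \eqref{eq:br}. Thus all prices lie in $[\rho_1,C]$. By Theorem~\ref{thm:U},
\begin{equation}\label{eq:tv}
\text{the total variation of $\lambda$ on $[0,T]$ is at most $C$, whatever $T$ and $K$ are.}
\end{equation}

\subsection{The Price Policy}
We use the Shapley--Folkman lemma: a point in the sum of the convex hulls of $N$ subsets of $\mathbb R^K$ is a sum of $N$ points, one from each hull, of which all but at most $K$ lie in the sets themselves. So in \eqref{eq:clear} we may assume that, outside a set $\mathcal E$ of at most $K$ creators, $z_i$ is the usage of a single best response. This defines the price policy.

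Let $U_i\le C$ be the subscription revenue associated with $z_i$, averaged over the combination if $i\in\mathcal E$. Put $Y_i=U_i-(\rho_1-\rho_i)\sum_kz_{ik}\le C$. By \eqref{eq:clear},
\[
D(\lambda)\le\sum_iY_i+(\rho_1+\eta)A/\delta .
\]

A best response has mass at most $Ce^{\delta T}/\eta$. Replacing it by the rates $Az_{ik}/B_k$ preserves its discounted usage. It changes the mass in each period by a factor between $e^{-\delta h}$ and $e^{\delta h}$. By \eqref{eq:lip}, subscription revenue changes by at most $C'h$. The remaining traffic earns $\rho_1$ per unit and can only raise $S_1$. So the price policy earns
\[
\Pi^\lambda\ \ge\ \rho_1A/\delta+\sum_{i\notin\mathcal E}(Y_i-C'h)
\ \ge\ D(\lambda)-N\big(C\eta+C'h+CK/N\big).
\]

Now take an optimal policy and cut off its traffic at time $T$. This gives each creator a plan. Let $R_i=W_i(\lambda)-J_i\ge0$ be its regret. These plans use exactly $B_k$ in period $k$, and the cut costs at most $CNe^{-\delta T}$. Hence
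\[
0\le\sum_iR_i\le D(\lambda)-\Pi^*+CNe^{-\delta T}.
\]
Combining the two estimates gives
\[
\sum_iR_i+(\Pi^*-\Pi^\lambda)\le N\big(Ce^{-\delta T}+C\eta+C'h+CK/N\big).
\]
Choose $T\ge L$ large, then $\eta$ small, then $h$ small, and then $N_0$ large, so that the right side is at most $e^{-\delta L}N$. Both terms on the left are nonnegative. This proves (a), and it also gives
\begin{equation}\label{eq:regret}
\sum_iR_i\le e^{-\delta L}N .
\end{equation}

\subsection{The Gain from Moving}
Consider a creator with stock $x$ who faces a constant price $\ell\in[\rho,C]$ forever. Holding her stock pays $[r\rho S-(\ell-\rho)d(x)]/\delta$. A \emph{simple move} either buys $\theta\in[0,1]$ units at once or pauses for time $\theta\in[0,1]$, and then holds the resulting stock. Let $\Lambda(x,\ell)\ge0$ be the largest gain of a simple move over holding. By \eqref{eq:g}, the gain of a move is
\[
\int_0^\infty e^{-\delta s}\big[g_\ell(x(s))-g_\ell(x)\big]\dd s .
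\]
So $\Lambda$ is continuous in $x$, $\ell$ and the parameters.

We claim that there is $c_\eps>0$, uniform over $M$-bounded parameters and $\ell\in[\rho,C]$, such that
\begin{equation}\label{eq:gain}
\Lambda(x,\ell)\ge c_\eps\quad\text{whenever the creator is not $\eps$-settled at $\ell$.}
\end{equation}
An unsettled creator has $x>0$, and either $\Phi(x)\ne\ell$ or $x<\hat x$. In both cases $g_\ell$ increases strictly in some direction from $x$, so $\Lambda>0$. The unsettled states form a closed set, so compactness proves the claim for $x$ in any bounded range.

For large $x$ we have $x>\hat x$ and $\Phi(x)<\rho+\eps$. An unsettled creator then has $\ell\ge\rho+\eps$. A pause of length one brings her stock below a constant, since $d(x)\ge cx^2$. It therefore gains at least $\eps e^{-\delta}d(x)/\delta-C(1+\eps)$, which tends to infinity with $x$. This proves \eqref{eq:gain}.

\subsection{Time Spent Unsettled}
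Let $\Gamma_i(t)$ be the payoff of creator $i$'s truncated plan from time $t$ onward, discounted to time $t$. Since $\sum_ia_i=A$, we have $|\sum_i\Gamma_i|\le CN$. For $t<T$,
\[
\dot\Gamma_i=\delta\Gamma_i-r\rho_iS_i+(\lambda-\rho_i)a_i .
\]

At time $t\in[1,L]$, the creator could switch to the best simple move for the price $\lambda(t)$, and follow it until $T$. Stopping at $T$ costs at most $Ce^{-\delta(T-t)}$. After time $t$ she would buy at rate at most $d_i(x_i+1)\le C(1+d_i)$, by \eqref{eq:explicit}. Changes in the price would therefore cost her at most $C(1+d_i)E(t)$, where
\[
E(t)=\int_{(t,T]}e^{-\delta(u-t)}\,|\dd\lambda|(u).
\]
The switch cannot gain more than $e^{\delta t}R_i$. Writing $\Lambda_i=\Lambda_i(x_i(t),\lambda(t))$, we get
\[
\Gamma_i\ \ge\ \frac{r\rho_iS_i-(\lambda-\rho_i)d_i}{\delta}+\Lambda_i
-C(1+d_i)E-Ce^{-\delta(T-t)}-e^{\delta t}R_i .
\]
Substitute the formula for $\dot\Gamma_i$ and use $a_i-d_i=\dot x_i$. For almost every $t\in[1,L]$,
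\[
\delta\Lambda_i\le\dot\Gamma_i-(\lambda-\rho_i)\dot x_i+C(1+d_i)E+Ce^{-\delta(T-t)}+\delta e^{\delta t}R_i .
\]

Sum over $i$ and integrate over $[1,L]$. Each of the five terms on the right contributes at most $CN$:
\begin{enumerate}
\item The first does so because $|\sum_i\Gamma_i|\le CN$.
\item The second does so by integration by parts, \eqref{eq:bound} and \eqref{eq:tv}.
\item For the third, \eqref{eq:bound} gives $\int_1^ue^{-\delta(u-t)}\sum_i(1+d_i)\,\dd t\le CN$ for every $u\ge1$. Now apply Fubini's theorem and \eqref{eq:tv}.
\item The fourth does so because $T\ge L$.
\item The fifth does so by \eqref{eq:regret}.
\end{enumerate}
Hence
\[
\frac1N\sum_i\int_1^L\Lambda_i\,\dd t\le C ,
\]
with $C$ independent of $L$. By \eqref{eq:gain}, the average unsettled time in $[0,L]$ is at most $1+C/c_\eps$. This proves (c), for all $\eps>0$ simultaneously.

\subsection{Counting Declines}
Regard $\Phi_i$ as a function of $S/m_i\in[0,1]$. It is jointly continuous in this variable and the parameters, and it takes each value at most twice. By compactness there is $\sigma\in(0,\eps/4]$ such that, for all $M$-bounded parameters and all $\ell$, the set
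\[
\mathcal Z_i(\ell)=\{S\in[0,m_i]:\ S<\sigma\ \text{ or }\ |\Phi_i-\ell|<2\sigma\}
\]
has Lebesgue measure at most $\eps/2$.

By \eqref{eq:tv}, we can divide $[0,L]$ into at most $1+C/\sigma$ intervals, inside each of which $\lambda$ stays within $\sigma$ of some constant $\ell$. Among non-overlapping declines of one creator, at most $C/\sigma$ straddle a division point.

Any other $\eps$-decline lies within one interval. It passes downward through a set of follower levels outside $\mathcal Z_i(\ell)$ of measure at least $\eps/2$. Since $\dot S_i\ge-M^2$, this takes time at least $\eps/(2M^2)$. During that time the creator is not $\sigma$-settled at the current price. Part (c), applied with $\sigma$, gives
\[
\frac1N\sum_in_i^\eps(L)\le\frac C\sigma+\frac{2M^2}{\eps}\Big(1+\frac{C}{c_\sigma}\Big).
\]
The right side does not depend on $L$, which proves (b).\qed

\section{Proof of Corollary~\ref{cor}}

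(a) Fix $L$ and let $N\ge N_0$. Every tail of an optimal policy is optimal, so Theorem~\ref{thm:large}(b) applies to each interval $[jL,(j+1)L]$. At most one decline per creator straddles each endpoint. The long-run rate is therefore at most $(C_\eps+1)/L$, and $L$ is arbitrary.

(b) The replicated markets are $M$-bounded for one $M$. Any policy for the two-creator market can be copied $n$ times. So an optimal policy that splits traffic equally among identical creators would be a copy of an optimal two-creator policy. By Theorem~\ref{thm:cycle}(a), its long-run rate of $\eps$-declines per creator would be at least $1/(2H)$, with $\eps$ and $H$ independent of $n$. For large $n$ this contradicts part (a).\qed

\end{document}
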